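\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{{\bar T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{bem}{Remark}

\begin{document}

\title{Optimal Time-Limited State Approximation for Dissipative Systems and
Near-Optimal $\mathcal H_2$ Models at Increased Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited model order reduction seeks a reduced order model (ROM) that is
accurate on a finite interval. We show how to reach the best possible error in
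two settings. First, let the system be dissipative and let its state be the
quantity of interest. Then there is a linear, time-invariant ROM of order at most
$r$, with no poles in the open right half-plane, whose peak error for inputs of
unit energy equals the square root of the $(r+1)$st eigenvalue of the
time-limited reachability Gramian. No nonlinear or time-varying model with $r$
states depending continuously on the input does better. The same ROM satisfies a
sharp $\mathcal H_2$-type bound, and the upper bounds extend, with a weighted
Gramian, to all asymptotically stable systems. Second, for every linear system
and $0<\eta\le1$, we construct a ROM of order $O(r\eta^{-1}\log^2(2/\eta))$ whose
time-limited $\mathcal H_2$ error is at most $1+\eta$ times the global optimum of
order $r$. The constant in the order is absolute, but large. The construction
rests on four semidefinite programs and five delay eigenvalue problems.
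\end{abstract}

\section{Introduction}
Consider the linear, time-invariant system
\begin{align}\label{lti}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),\quad t\in[0,\bT],
\end{align}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and impulse
response $h(t)=C\e^{At}B$. A reduced order model (ROM) is a smaller system
$(A_r,B_r,C_r)$ of the same form, with output $y_r$ and impulse response $h_r$.
The associated time-limited Gramians are
\begin{align*}
P_{\bT}&=\int_0^{\bT}\e^{As}BB^T\e^{A^Ts}ds,&
Q_{\bT}&=\int_0^{\bT}\e^{A^Ts}C^TC\e^{As}ds,\\
P_{\bT,r}&=\int_0^{\bT}\e^{A_rs}B_rB_r^T\e^{A_r^Ts}ds,&
P_{\bT,M}&=\int_0^{\bT}\e^{As}BB_r^T\e^{A_r^Ts}ds.
\end{align*}
Time-limited balanced truncation (TLBT) \cite{GJ} diagonalizes $P_\bT$ and
$Q_\bT$ and discards the states with small time-limited singular values, which
are the square roots of the eigenvalues of $P_\bT Q_\bT$. Redmann and
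K\"urschner \cite{RK} bounded its error by
\begin{align}\label{RKbound}
\max_{t\in[0,\bT]}\|y(t)-y_r(t)\|_2\le\epsilon\,\|u\|_{L^2_\bT},\qquad
\epsilon^2:=\int_0^\bT\|h(t)-h_r(t)\|_F^2\,dt.
\end{align}
Their argument applies to any ROM. The smallest constant that can replace
$\epsilon$ is the peak error
\begin{align}\label{mu}
\mu:=\sup\Big\{\Big\|\int_0^\bT(h-h_r)(s)f(s)\,ds\Big\|_2:\ \|f\|_{L^2_\bT}\le1\Big\}.
\end{align}

For TLBT, $\epsilon$ is expressed in \cite{RK} through the truncated singular
values, but the expression also contains Gramians of the ROM and a remainder. An
a priori bound for the $L^2_\bT$ output error was found in \cite{Red}. It carries
a system-dependent exponential factor. Moreover, TLBT can lose stability, unless
the Gramians are modified \cite{GA}. The direct minimization of $\epsilon$ is a
nonconvex problem, for which first-order conditions and local methods are
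developed in \cite{DKM,GR,SS,SG}. These works leave open how small the error of a
ROM of order $r$ can be and how such an error can be reached. On the infinite
horizon and in the Hankel norm, both questions are answered by the theory of
Adamjan, Arov and Krein \cite{AAK} and Glover \cite{Glo}, and the optimal error
is a Kolmogorov width \cite{UG}. For the difficulties caused by a finite window
and for partial analogues of that theory, see \cite{KMS}.\smallskip

This paper contains two main results. Theorem \ref{thm_opt} answers both
questions for the state of a dissipative system. If $A+A^T\le0$ and $C=I$, then
\begin{align}\label{headline}
\min_{\text{ROMs of order}\,\le r}\mu=\sqrt{\lambda_{r+1}(P_\bT)}
\end{align}
for every horizon and any number of inputs, where eigenvalues are ordered
decreasingly. The right side is the error of the best $r$-dimensional projection
of the \emph{exact} state. Hence nothing is lost by requiring the reduced
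coordinates to obey a closed linear differential equation, and nothing is gained
by nonlinear or time-varying models. For general outputs of asymptotically stable
systems, the same theorem gives stable ROMs with a priori bounds for $\mu$ and
$\epsilon$, although these need not be optimal. Theorem \ref{thm_h2} makes no
assumption on $(A,B,C)$. It constructs a ROM of order
$O(r\eta^{-1}\log^2(2/\eta))$ for which $\epsilon$ is within a factor $1+\eta$ of
its infimum over all ROMs of order $r$, stable or not.

Both results rest on Theorem \ref{thm_key}. The idea behind it, that an
indefinite form which is monotone under the shift has an invariant maximal
semidefinite subspace, comes from Ball and Helton \cite{BH} and from Treil and
Volberg \cite{TV}. A finite input horizon can be regarded as a limit of the
increasing weights allowed in \cite{TV}. We replace their fixed point argument by
an explicit linear delay equation. The resulting count of poles is a relative of
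Krein's theorem on the zeros of orthogonal functions, see \cite{EG}. Further
borrowed devices are credited where they appear.

Throughout, $\cE_r$ is the set of impulse responses, of any fixed format, that
have a real realization of order at most $r$. An element of $\cE_r$ is called
stable if its minimal realization has a Hurwitz system matrix. The set $\cE_r$ is
invariant under translations and reflections of time, and
$\cE_r+\cE_l\subset\cE_{r+l}$. We write
$\|g\|_I^2=\int_I\|g(t)\|_F^2dt$ and omit $I$ if $I=[0,\bT]$.

\section{Error Bounds from the Time-Limited Reachability Gramian}\label{sec2}
Define the reachability operator by $\cR f=\int_0^\bT\e^{As}Bf(s)ds$ for
$f\in L^2_\bT$, so that $P_\bT=\cR\cR^*$. With $F_\bT=\e^{A\bT}B$, the product
rule gives
\begin{align}\label{lyap}
AP_\bT+P_\bT A^T=F_\bT F_\bT^T-BB^T.
\end{align}
For a controllable pair $(A_r,B_r)$, let $\Pi$ be the orthogonal projection of
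$L^2_\bT$ onto the functions $f$ with $\int_0^\bT\e^{A_rs}B_rf(s)ds=0$. The
output matrix that minimizes $\epsilon$ and the corresponding error are
\begin{align}\label{Cr}
C_r=CP_{\bT,M}P_{\bT,r}^{-1},\qquad
\int_0^\bT(h-h_r)(s)f(s)\,ds=C\cR\Pi f.
\end{align}
Thus $\mu$ is the operator norm and $\epsilon$ the Hilbert--Schmidt norm of
$C\cR\Pi$. Our task is to find a pair for which $\cR$ is small on the range of
$\Pi$.

To this end, let $W$ be a symmetric, possibly indefinite, matrix such that
\begin{align}\label{assW}
D:=-(A^TW+WA)\ge0,\qquad 1\notin\Lambda(P_\bT W),
\end{align}
where $\Lambda$ denotes the spectrum. The nonzero eigenvalues of $P_\bT W$ are
those of the self-adjoint operator $\cR^*W\cR$. Let $k$ be the number of
eigenvalues greater than $1$, counted with multiplicity. We set
\begin{align*}
N=(I-P_\bT W)^{-1},\qquad Z=WN=N^TW,\qquad \cS=I+\cR^*Z\cR.
\end{align*}
Multiplying out shows that $\cS=(I-\cR^*W\cR)^{-1}$ and $\cR\cS=N\cR$. Therefore
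the form $[f,g]:=\langle\cS f,g\rangle$ is nondegenerate, and $k$ is the largest
dimension of a subspace on which it is negative definite. For complex functions
we use $\langle f,g\rangle=\int_0^\bT g^*f$.

\begin{lem}\label{lem_green}
Under \eqref{assW}, all $f,g$ in the Sobolev space $H^1(0,\bT)$ satisfy
\begin{align}\label{green}
[f',g]+[f,g']=(\cS g)(\bT)^*(\cS f)(\bT)-(\cS g)(0)^*(\cS f)(0)+(N\cR g)^*D\,N\cR f.
\end{align}
\end{lem}
\begin{proof}
By \eqref{lyap},
\begin{align*}
N^{-T}(ZA+A^TZ)N^{-1}&=WA(I-P_\bT W)+(I-WP_\bT)A^TW\\
&=-D-W(F_\bT F_\bT^T-BB^T)W,
\end{align*}
that is,
\begin{align}\label{ricc}
-(ZA+A^TZ)=N^TDN+Z(F_\bT F_\bT^T-BB^T)Z.
\end{align}
Put $x=\cR f$ and $\xi=\cR g$. Integration by parts gives
$\cR f'=F_\bT f(\bT)-Bf(0)-Ax$, and likewise for $g$. So the left side of
\eqref{green} equals
\begin{align*}
g^*f\big|_0^\bT+\xi^*Z\big(F_\bT f(\bT)-Bf(0)\big)
+\big(F_\bT g(\bT)-Bg(0)\big)^*Zx-\xi^*(ZA+A^TZ)x.
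\end{align*}
The claim follows from \eqref{ricc}, because $(\cS f)(0)=f(0)+B^TZx$ and
$(\cS f)(\bT)=f(\bT)+F_\bT^TZx$.
\end{proof}

For $g=f$, the only negative term in \eqref{green} disappears if $(\cS f)(0)=0$.
This boundary condition determines the ROM.

\begin{thm}\label{thm_key}
Under \eqref{assW}, there is a real controllable pair $(A_r,B_r)$ of order $k$,
unique up to similarity, such that $A_r$ is Hurwitz and
\begin{align}\label{pair}
B_r^T+B^TZP_{\bT,M}=0.
\end{align}
For this pair,
\begin{align}\label{keyineq}
(\cR f)^TW\,\cR f\le\|f\|^2\qquad\text{whenever}\quad\int_0^\bT\e^{A_rs}B_rf(s)\,ds=0.
\end{align}
If $D\ge2\alpha W$ for some $\alpha\ge0$, then $\re\lambda\le-\alpha$ for all
$\lambda\in\Lambda(A_r)$.
\end{thm}
\begin{proof}
Given $f\in L^2_\bT$, set $v(-s)=f(s)$ for $s\in[0,\bT]$ and continue $v$ by
\begin{align}\label{delay}
v(t)=-B^TZ\int_0^\bT\e^{As}B\,v(t-s)\,ds,\qquad t>0.
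\end{align}
This linear Volterra equation has a unique solution, and $U(t)f:=v(t-\cdot)$
defines a strongly continuous semigroup on $L^2_\bT$. For $t>0$ we have
$v=-B^TZ\xi$, where $\xi(t)=\cR U(t)f$ solves
$\dot\xi(t)=(A-BB^TZ)\xi(t)-F_\bT v(t-\bT)$. Hence $U(\bT)$ maps $L^2_\bT$
boundedly into $H^1$ and is compact.

If $f\in H^1$ and $(\cS f)(0)=0$, then $v$ is continuous at $0$ and thus locally
in $H^1$. In this case $f_t=U(t)f$ satisfies $\frac{d}{dt}f_t=-f_t'$ and
$(\cS f_t)(0)=0$. Lemma \ref{lem_green} shows that
\begin{align}\label{mono}
t\mapsto[U(t)f,U(t)f]\quad\text{is nonincreasing.}
\end{align}
Such $f$ are dense in $L^2_\bT$, since the boundary condition can be enforced by
adding a narrow hat function at $s=0$. So \eqref{mono} holds for all $f$.

By compactness, $L^2_\bT=\cK\oplus\cK_s$, where $\cK$ is the finite-dimensional
spectral subspace of $U(\bT)$ for the eigenvalues of modulus at least $1$ and
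$\cK_s$ is the complementary one. Both are real and invariant under every $U(t)$.
On $\cK_s$ we have $U(t)f\to0$, so that $[f,f]\ge0$ by \eqref{mono}.
Consequently, $\dim\cK\ge k$.

Choose a real basis of $\cK$ and write $f_c$ for the element with coordinates
$c$. Define $A_r$ and $B_r$ by
\begin{align*}
U(t)f_c=f_{\exp(-A_r^Tt)c},\qquad B_r^Tc=-B^TZ\cR f_c.
\end{align*}
The eigenvalues of $A_r$ have nonpositive real parts. The solution of
\eqref{delay} starting from $f_c$ is $v(t)=B_r^T\e^{-A_r^Tt}c$ for $t>0$. Since
$f_c=U(\bT)f_{\exp(A_r^T\bT)c}$, it follows that
\begin{align*}
f_c(s)=B_r^T\e^{A_r^Ts}c,\qquad\cR f_c=P_{\bT,M}c.
\end{align*}
The pair is controllable because $c\mapsto f_c$ is injective. It satisfies
\eqref{pair}, which says that $(\cS f_c)(0)=0$. The form $[\cdot,\cdot]$ on $\cK$
has the matrix $S=P_{\bT,r}+P_{\bT,M}^TZP_{\bT,M}$, and \eqref{green} becomes
\begin{align}\label{lyapS}
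A_rS+SA_r^T=D_r,\qquad
c^*D_rc:=\|(\cS f_c)(\bT)\|_2^2+(N\cR f_c)^*D\,N\cR f_c\ge0.
\end{align}

Let $A_r^Tc=\lambda c$ with $c\ne0$, so that $f_c'=\lambda f_c$. If $c^*D_rc=0$,
then the right side of \eqref{green} vanishes for $f=f_c$ and every $g$. This
means $[f_c,g'+\bar\lambda g]=0$ for all $g\in H^1$. Every function in $L^2_\bT$
has the form $g'+\bar\lambda g$, so $f_c=0$, a contradiction. Hence
\begin{align}\label{eig}
2\re\lambda\;c^*Sc=c^*D_rc>0.
\end{align}
In particular, $A_r$ is Hurwitz, and $(A_r,D_r)$ is controllable by the Hautus
test. Now \eqref{lyapS} yields
$S=-\int_0^\infty\e^{A_rt}D_r\e^{A_r^Tt}dt<0$. So $\cK$ is negative definite and
$\dim\cK=k$. For any other pair as in the theorem, the functions
$B_r^T\e^{-A_r^Tt}c$ solve \eqref{delay}. They define a $k$-dimensional invariant
subspace of $U(\bT)$ with eigenvalues of modulus greater than $1$, which must be
$\cK$. This proves uniqueness.

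The condition on $f$ in \eqref{keyineq} means $f\perp\cK$. Then $g=\cS^{-1}f$
satisfies $[g,f_c]=0$ for all $c$. If $[g,g]<0$, then $g$ and $\cK$ would span a
negative definite subspace of dimension $k+1$. Thus
$0\le[g,g]=\|f\|^2-(\cR f)^TW\cR f$.

Finally, let $D\ge2\alpha W$, take $c$ as in \eqref{eig} and put
$x=N\cR f_c=\cR\cS f_c$. Then $c^*Sc=\|\cS f_c\|^2-x^*Wx$, so that
\begin{align*}
2\re\lambda\;c^*Sc\ge x^*Dx\ge2\alpha\,x^*Wx\ge-2\alpha\,c^*Sc.
\end{align*}
Division by $c^*Sc<0$ gives $\re\lambda\le-\alpha$.
\end{proof}

In order to pass to limits, we need the following standard closedness property.
The Hankel operator of $g$ on $[0,L]$ is the integral operator with kernel
$g(t+s)$, $s,t\in[0,L]$. For an impulse response, its rank is the minimal order,
since the time-limited Gramians of a minimal realization are positive definite.

\begin{lem}\label{lem_closed}
If $g_j\in\cE_r$ converge weakly in $L^2_\bT$ to $g$, then $g\in\cE_r$. If the
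poles of all $g_j$ lie in $\re z\le-\alpha$, then so do those of $g$.
\end{lem}
\begin{proof}
Let $q_j$ be the characteristic polynomial of a minimal realization of $g_j$,
scaled so that its coefficient vector has norm $1$. Along a subsequence,
$q_j\to q\ne0$, and $q(d/dt)g=0$ in the sense of distributions. So $g$ is an
impulse response whose poles are zeros of $q$, and these are limits of zeros of
the $q_j$. The Hankel operators on $[0,\bT/2]$ converge weakly, which preserves
the rank bound $r$.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm_opt}
Let $W\ge C^TC$ and $A^TW+WA\le-2\alpha W$ with $\alpha\ge0$. Let
$\sigma_1\ge\dots\ge\sigma_n$ be the square roots of the eigenvalues of
$P_\bT W$, and let $0\le r<n$.
\begin{itemize}
\item[(a)] Let $\gamma>\sigma_{r+1}$ differ from all $\sigma_i$. Theorem
\ref{thm_key} for $\gamma^{-2}W$, together with \eqref{Cr}, gives an
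asymptotically stable ROM of order at most $r$ with $\mu\le\gamma$ and
$\epsilon^2\le\sum_i\min\{\gamma^2,\sigma_i^2\}$.
\item[(b)] There is a ROM of order at most $r$, with all poles in
$\re z\le-\alpha$, such that
\begin{align}\label{optbound}
\max_{t\in[0,\bT]}\|y(t)-y_r(t)\|_2\le\sigma_{r+1}\|u\|_{L^2_\bT},\qquad
\epsilon^2\le r\sigma_{r+1}^2+\sum_{i>r}\sigma_i^2.
\end{align}
\item[(c)] Suppose that $W=C^TC$. For every continuous map
$\varphi:L^2_\bT\to\R^r$ and every map $\psi:\R^r\to\R^p$, there is an input of
norm $1$ with $\|y(\bT)-\psi(\varphi(u))\|_2\ge\sigma_{r+1}$. In particular, the
minimum of $\mu$ over all ROMs of order at most $r$ equals $\sigma_{r+1}$.
\end{itemize}
\end{thm}
\begin{proof}
(a) At most $r$ eigenvalues of $\gamma^{-2}P_\bT W$ exceed $1$, and
\eqref{keyineq} states that $\|W^{1/2}\cR\Pi\|\le\gamma$. The singular values of
$W^{1/2}\cR$ are the $\sigma_i$. As $C^TC\le W$, the $i$th singular value of
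$C\cR\Pi$ is at most $\min\{\gamma,\sigma_i\}$. Now use \eqref{Cr}.

(b) Let $\gamma\downarrow\sigma_{r+1}$ in (a). The impulse responses are bounded
in $L^2_\bT$ and have their poles in $\re z\le-\alpha$. A subsequence converges
weakly, and Lemma \ref{lem_closed} applies to its limit. Both $\mu$ and
$\epsilon$ are weakly lower semicontinuous functions of $h_r$.

(c) The map $u\mapsto y(\bT)$ has the singular values $\sigma_i$. So
$\|y(\bT)\|_2\ge\sigma_{r+1}\|u\|$ on a subspace of dimension $r+1$. By the
Borsuk--Ulam theorem, its unit sphere contains a $u$ with
$\varphi(u)=\varphi(-u)$. The outputs for $u$ and $-u$ are at least
$2\sigma_{r+1}$ apart and have the same approximation. This argument is the usual
one for nonlinear widths \cite{DHM}.
\end{proof}

In (c), $\varphi(u)$ is the final state of an arbitrary model with $r$ states and
$\psi$ is its output map. The choice $W=C=I$ proves \eqref{headline}. Section
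\ref{sec_ex} shows that the term $r\sigma_{r+1}^2$ in \eqref{optbound} is sharp
and that \eqref{headline} fails without dissipativity.

\begin{bem}
Parts (b), with $\alpha=0$, and (c) remain true if $A$ generates a contraction
semigroup on a separable Hilbert space, $B$ is bounded, $m$ is finite and
$W=C=I$. Indeed, compressions of the Yosida approximations of $A$ give
finite-dimensional dissipative systems whose impulse responses converge to $h$
uniformly on $[0,\bT]$. Their reachability operators converge in the
Hilbert--Schmidt norm, and we can take a weak limit of their ROMs. The proofs of
Lemma \ref{lem_closed} and of (c) do not use that $p$ is finite.
\end{bem}

\section{Near-Optimal Models in the Time-Limited $\mathcal H_2$ Norm}\label{sec3}
We now drop all assumptions on $(A,B,C)$. For $r\ge1$, we compete with
\begin{align*}
\epsilon_r^*:=\inf_{g\in\cE_r}\|h-g\|.
\end{align*}
We may assume $h\notin\cE_r$. The difficulty is that a good ROM can contain
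rapidly decaying and rapidly growing modes, whose size is arbitrarily large
compared with $\epsilon_r^*$. We therefore put $\tau=\bT/3$ and
$I_j=[(j-1)\tau,j\tau]$, treat the middle third first, and then correct the two
ends separately. The first lemma applies Theorem \ref{thm_key} with an indefinite
weight.

\begin{lem}\label{lem_mid}
One application of Theorem \ref{thm_key} and one linear least squares problem
yield $h_1\in\cE_{4r}$ with $\|h-h_1\|_{I_2}\le8\epsilon_r^*$.
\end{lem}
\begin{proof}
Let $L=\bT/2$ and let $H$ be the Hankel operator of $h$ on $[0,L]$. Its singular
values $s_i$ are the time-limited singular values for the horizon $L$. Comparing
$H$ with the Hankel operator of any $g\in\cE_r$ gives
\begin{align*}
0<\Delta^2:=\sum_{i>r}s_i^2\le L(\epsilon_r^*)^2.
\end{align*}
Choose $\gamma>0$, different from all $s_i$, with
$\Delta^2/(r+1)<\gamma^2\le\Delta^2/r$. At most $2r$ of the $s_i$ exceed
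$\gamma$. We use Theorem \ref{thm_key} on $[0,L]$ for
\begin{align*}
\hat A=\begin{bmatrix}A&0\\0&-A^T\end{bmatrix},\quad
\hat B=\begin{bmatrix}B&0\\0&\e^{A^TL}C^T\end{bmatrix},\quad
\hat W=\frac1\gamma\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\end{align*}
Here $\hat A^T\hat W+\hat W\hat A=0$, the Gramian is $\diag(P_L,Q_L)$, and its
product with $\hat W$ has the eigenvalues $\pm s_i/\gamma$. We obtain a pair
$(A_1,[B_1\ B_2])$ of order at most $2r$. Set
\begin{align*}
A_2=-A_1^T,\qquad R(s)=\e^{A_1s}B_1,\qquad O(t)=B_2^T\e^{A_2t}.
\end{align*}
Let $\Pi_1$ and $\Pi_2$ project orthogonally onto $\{f:\int_0^LRf=0\}$ and
$\{g:\int_0^LO^Tg=0\}$. For $f$ and $g$ in these spaces, \eqref{keyineq} with the
input $(f,g(L-\cdot))$ reads $2\langle Hf,g\rangle\le\gamma(\|f\|^2+\|g\|^2)$.
Hence $\|\Pi_2H\Pi_1\|\le\gamma$. The kernel $E$ of $\Pi_2H\Pi_1$ therefore
satisfies
\begin{align}\label{Ebound}
\|E\|_{L^2}^2\le\sum_i\min\{\gamma^2,s_i^2\}\le r\gamma^2+\Delta^2\le2L(\epsilon_r^*)^2.
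\end{align}
Since $H=\Pi_2H\Pi_1+(I-\Pi_2)H+\Pi_2H(I-\Pi_1)$, there are smooth matrix
functions $X,Y$ with
\begin{align}\label{split}
h(t+s)=E(t,s)+O(t)X(s)+Y(t)R(s),\qquad s,t\in[0,L].
\end{align}

Let $b=L/6$ and $\Omega=[b,L-b]$. For $s,t\in\Omega$, replace $(t,s)$ in
\eqref{split} by $(t+a,s-a)$ and average over $a\in[-b,b]$. This gives an
identity of the same form with new functions $\bar E,\bar X,\bar Y$, where
\begin{align*}
(\partial_t-\partial_s)\bar E(t,s)=\frac{E(t+b,s-b)-E(t-b,s+b)}{2b}.
\end{align*}
By orthogonal projection, write $\bar X'-A_2\bar X=KR+X_1$ with a constant matrix
$K$ and $\int_\Omega X_1R^T=0$. Put $Y_1=\bar Y'-\bar YA_1-OK$. Applying
$\partial_t-\partial_s$ to the averaged identity, we find
\begin{align*}
(\partial_t-\partial_s)\bar E(t,s)=O(t)X_1(s)-Y_1(t)R(s).
\end{align*}
The two terms on the right are orthogonal in $L^2(\Omega^2)$. Thus
\begin{align}\label{Y1}
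\|Y_1(t)R(s)\|_{L^2(\Omega^2)}\le\|E\|_{L^2}/b.
\end{align}
We fix $s=s_0:=L/2$ and solve $\bar Y'=\bar YA_1+OK+Y_1$ by variation of
constants. For $t\in\Omega$, which means $t+s_0\in I_2$, this gives
\begin{align}\label{rep}
\begin{split}
h(t+s_0)={}&O(t)\bar X(s_0)+\bar Y(s_0)R(t)+\int_{s_0}^tO(a)KR(s_0+t-a)\,da\\
&+\bar E(t,s_0)+\int_{s_0}^tY_1(a)R(s_0+t-a)\,da.
\end{split}
\end{align}
As a function of $\vartheta=t+s_0$, the first line belongs to the linear space
$\mathcal L$ of all functions
\begin{align*}
O(\vartheta)X_0+Y_0R(\vartheta)+\int_0^\vartheta O(a)KR(\vartheta-a)\,da
=\begin{bmatrix}B_2^T&Y_0\end{bmatrix}
\exp\Big(\vartheta\begin{bmatrix}A_2&K\\0&A_1\end{bmatrix}\Big)
\begin{bmatrix}X_0\\B_1\end{bmatrix}
\end{align*}
with arbitrary $X_0,Y_0,K$. Indeed, the integrals over $[0,s_0]$ and
$[\vartheta-s_0,\vartheta]$ can be absorbed in $Y_0$ and $X_0$. Clearly
$\mathcal L\subset\cE_{4r}$.

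By the Cauchy--Schwarz inequality,
$\|\bar E(\cdot,s_0)\|_\Omega^2\le\|E\|_{L^2}^2/(2b)=3\|E\|_{L^2}^2/L$. In the
last term of \eqref{rep} we have $|t-s_0|\le L/3$, and the substitution
$(t,a)\mapsto(a,s_0+t-a)$ preserves area and maps into $\Omega^2$. By
\eqref{Y1}, the squared norm of this term on $\Omega$ is at most
$(L/3)\|E\|_{L^2}^2/b^2=12\|E\|_{L^2}^2/L$. Let $h_1$ be the least squares fit to
$h$ from $\mathcal L$ on $I_2$. Then \eqref{Ebound} gives
$\|h-h_1\|_{I_2}\le(\sqrt3+\sqrt{12})\sqrt2\,\epsilon_r^*\le8\epsilon_r^*$.
\end{proof}

Next we show that an impulse response can be cut off in front of an interval on
which it is small. The output injection in the proof is the dual of Kleinman's
stabilizing feedback \cite{Kle}.

\begin{lem}\label{lem_cut}
Let $g\in\cE_l$, let $J\ge0$ be an integer, and put
$\delta=\|g\|_{[J\tau,(J+1)\tau]}$. One can construct a stable
$\tilde g\in\cE_{Jl}$ with
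$\|\tilde g-g\one_{[0,J\tau]}\|_{[0,\infty)}\le2J\delta$.
\end{lem}
\begin{proof}
For $J=0$ take $\tilde g=0$. For $J\ge1$, let $(A,B,C)$ denote in this proof a
minimal realization of $g$, and put $G=C\e^{A\tau}$. Then $Q_\tau>0$ and
$A^TQ_\tau+Q_\tau A=G^TG-C^TC$. The matrix $\tilde A=A-Q_\tau^{-1}G^TG$ satisfies
$\tilde A^TQ_\tau+Q_\tau\tilde A=-G^TG-C^TC$ and is Hurwitz by observability. The
matrix-valued system
\begin{align}\label{cell}
\dot X=\tilde AX+Q_\tau^{-1}G^Tw
\end{align}
with output $CX$ satisfies
\begin{align}\label{diss}
\tfrac{d}{dt}\trace(X^TQ_\tau X)=\|w\|_F^2-\|CX\|_F^2-\|w-GX\|_F^2.
\end{align}
Let $\tilde w$ be the function given by the induction hypothesis for
$g(\tau+\cdot)$ and $J-1$, for which $\delta$ is the same. Define $\tilde g$ as
the output of \eqref{cell} for $X(0)=B$ and $w=\tilde w$. It is stable and lies
in $\cE_{Jl}$.

We compare it with the output $g_0$ for $X(0)=B$ and
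$w_0=g(\tau+\cdot)\one_{[0,J\tau]}$. For this input, $X(t)=\e^{At}B$ and $g_0=g$
on $[0,J\tau]$. By \eqref{diss},
$\|g_0\|^2_{[J\tau,\infty)}\le\trace(X(J\tau)^TQ_\tau X(J\tau))=\delta^2$.
Applied to the difference of the two solutions, \eqref{diss} gives
$\|\tilde g-g_0\|_{[0,\infty)}\le\|\tilde w-w_0\|_{[0,\infty)}\le2(J-1)\delta+\delta$.
The two estimates add up to $2J\delta$.
\end{proof}

Stable impulse responses are reduced by a semidefinite program. We start from a
formulation by matrix inequalities with a rank constraint, as in \cite{Gri}, and
replace the rank by a trace, as in \cite{FHB}. Theorem \ref{thm_key} turns the
solution into a ROM.

\begin{lem}\label{lem_sdp}
Let $w$ be a stable impulse response and let $l,\nu\ge1$ be integers. One
semidefinite program and one application of Theorem \ref{thm_key} yield
$\hat w\in\cE_{(\nu+1)l}$ such that, for all stable $g\in\cE_l$,
\begin{align*}
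\|w-\hat w\|^2\le(1+1/\nu)\,\|w-g\|^2_{[0,\infty)}.
\end{align*}
\end{lem}
\begin{proof}
In this proof, $(A,B,C)$ is a minimal realization of $w$ and $P=P_\infty>0$. If
its order is at most $l$, take $\hat w=w$. Otherwise solve
\begin{align}\label{sdp}
\min_{X=X^T}\ \trace(CXC^T)\quad\text{subject to}\quad
AX+XA^T\le0,\quad 0\le X\le P,\quad\trace(I-P^{-1}X)\le l.
\end{align}
The feasible set is compact and contains $P$. Let $(A_r,B_r,C_r)$ be a minimal
realization of a stable $g\in\cE_l$, and put $V=P_{\infty,M}P_{\infty,r}^{-1}$
and $X_g=P-VP_{\infty,M}^T$. Then $0\le X_g\le P$, and $P-X_g$ has rank at most
$l$. The Lyapunov and Sylvester equations of the three Gramians give
\begin{align*}
AX_g+X_gA^T=-(B-VB_r)(B-VB_r)^T.
\end{align*}
So $X_g$ is feasible. Moreover, $\trace(CX_gC^T)$ is the minimum of
$\|w-g\|_{[0,\infty)}^2$ over $C_r$. Hence the optimal value $\beta$ of
\eqref{sdp} is at most $\|w-g\|_{[0,\infty)}^2$.

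Let $X$ be optimal. If $\beta=0$, then $\e^{At}X\e^{A^Tt}\le X$ and observability
force $X=0$, which is infeasible. Thus $\beta>0$. Put $k=(\nu+1)l$ and
$\theta=1-l/(k+1)$, so that $1/\theta<1+1/\nu$. We can choose $\delta>0$ such
that $X_\delta=X+\delta P$ satisfies
\begin{align*}
\theta^{-1}\trace(CX_\delta C^T)\le(1+1/\nu)\beta,\qquad
\det(\theta P_\bT-X_\delta)\ne0.
\end{align*}
Then $W=\theta X_\delta^{-1}$ satisfies \eqref{assW}. Since
$\theta P_\bT-X_\delta\le\theta P-X$, the number of eigenvalues of $P_\bT W$
above $1$ is at most the number of eigenvalues of $P^{-1}X$ below $\theta$. Each
of the latter contributes more than $l/(k+1)$ to the trace constraint, so there
are at most $k$. Theorem \ref{thm_key} gives a pair of order at most $k$ with
$\cR\Pi\cR^*\le W^{-1}$. The ROM \eqref{Cr} has the squared error
$\trace(C\cR\Pi\cR^*C^T)\le(1+1/\nu)\beta$.
\end{proof}

We combine the last two lemmas. Given an impulse response $v$ and $J\in\{1,2\}$,
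form $\tilde v$ by Lemma \ref{lem_cut} and reduce it by Lemma \ref{lem_sdp} with
$Jl$ in place of $l$. Denote the result by
$\mathcal F_{J,l,\nu}(v)\in\cE_{(\nu+1)Jl}$. For any $g\in\cE_l$, the function
$\tilde g$ is a competitor in Lemma \ref{lem_sdp}. The triangle inequality and
$2(1+\sqrt2)<5$ give
\begin{align}\label{fit}
\|v\one_{[0,J\tau]}-\mathcal F_{J,l,\nu}(v)\|\le\sqrt{1+1/\nu}\;\|v-g\|
+5J\big(\|v\|_{I_{J+1}}+\|g\|_{I_{J+1}}\big).
\end{align}
Let $\mathcal F^-_{J,l,\nu}$ be the same operation, preceded and followed by the
reflection $t\mapsto\bT-t$.

The last ingredient is a smooth partition of unity, for which we use the
maximally flat filters known from wavelet theory \cite{Dau}. For an integer
$d\ge1$, let
\begin{align*}
\chi(t)=\sum_{j=0}^d\binom{2d+1}{j}x^j(1-x)^{2d+1-j},\qquad x=\sin^2\frac{\pi t}{2\bT}.
\end{align*}
Then $\chi(t)+\chi(\bT-t)=1$. On $I_3$ we have $x\ge3/4$, and hence
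$\chi\le(4x(1-x))^d\le(3/4)^d$. By the Fej\'er--Riesz theorem,
$\chi=\|c\|_2^2$ for an $\R^2$-valued trigonometric polynomial $c$ of degree at
most $2d+1$ in $\pi t/\bT$. Put $M(t)=c(t)\otimes I_p$ and $M^-(t)=M(\bT-t)$. Then
\begin{align}\label{pou}
M^TM+(M^-)^TM^-=I_p,\qquad\|M(t)\|_2\le(3/4)^{d/2}\quad(t\in I_3).
\end{align}
The entries of $c$ lie in a translation-invariant space of dimension $4d+3$.
Kronecker products of realizations show that multiplication by $M$, $M^-$ or
their transposes maps $\cE_l$ into $\cE_{(4d+3)l}$.

Given $0<\eta\le1$, set $\nu=\lceil1/\eta\rceil$,
$d=\lceil7\ln(11000/\eta)\rceil$ and $l=25(4d+3)r$. The ROM is built in three
steps.
\begin{enumerate}
\item Compute $h_1$ by Lemma \ref{lem_mid} and put $v_1=h-h_1$.
\item Put $h_2=h_1+\mathcal F_{1,5r,1}(v_1)+\mathcal F^-_{1,5r,1}(v_1)$ and
$v_2=h-h_2$.
\item Put $h_3=h_2+M^T\mathcal F_{2,l,\nu}(Mv_2)+(M^-)^T\mathcal F^-_{2,l,\nu}(M^-v_2)$.
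\end{enumerate}

\begin{thm}\label{thm_h2}
For every system \eqref{lti}, every $\bT>0$, every $r\ge1$ with $h\notin\cE_r$
and every $0<\eta\le1$, the above steps give $h_2\in\cE_{24r}$ with
$\|h-h_2\|\le182\,\epsilon_r^*$, and a ROM $h_3$ of order at most
\begin{align*}
\big(24+100(\nu+1)(4d+3)^2\big)r=O\big(r\eta^{-1}\log^2(2/\eta)\big)
\end{align*}
with
\begin{align*}
\|h-h_3\|\le(1+\eta)\,\epsilon_r^*.
\end{align*}
Apart from matrix exponentials, linear algebra and the factorization of $\chi$,
they require at most four semidefinite programs \eqref{sdp} and five solutions of
\eqref{pair}, all with state dimension $O(n\log(2/\eta))$.
\end{thm}
\begin{proof}
Each correction in Step 2 has order at most $10r$, and each one in Step 3 has
order at most $2(\nu+1)(4d+3)l$. This gives the stated orders. The largest system
passed to Lemma \ref{lem_sdp} has order at most $2(4d+3)(n+24r)$, and $r<n$.

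Fix $g_*\in\cE_r$ and put $e=h-g_*$. By Lemma \ref{lem_mid},
$\|v_1\|_{I_2}\le8\|e\|$. The function $g=g_*-h_1\in\cE_{5r}$ satisfies
$v_1-g=e$, so $\|g\|_{I_2}\le9\|e\|$. By \eqref{fit},
\begin{align*}
\|v_1\one_{I_1}-\mathcal F_{1,5r,1}(v_1)\|\le(\sqrt2+85)\|e\|\le87\|e\|.
\end{align*}
The reflected estimate holds for $v_1\one_{I_3}$. Together they give
$\|v_2\|\le(87+8+87)\|e\|=182\|e\|$.

Now let $g=g_*-h_2\in\cE_{25r}$. Then $v_2-g=e$, $\|g\|\le183\|e\|$ and
$Mg\in\cE_l$. The choice of $d$ ensures $\zeta:=(3/4)^{d/2}\le\eta/11000$. We
apply \eqref{fit} with $J=2$ to $Mv_2$ and $Mg$, and add
$\|Mv_2\|_{I_3}\le182\zeta\|e\|$. This yields
\begin{align*}
\|Mv_2-\mathcal F_{2,l,\nu}(Mv_2)\|\le\sqrt{1+1/\nu}\;\|Me\|+3832\,\zeta\|e\|.
\end{align*}
Call the difference on the left $e_+$. The reflected difference $e_-$ satisfies
the same bound with $M^-$. By \eqref{pou}, we have $h-h_3=M^Te_++(M^-)^Te_-$ and
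\begin{align*}
\|h-h_3\|^2\le\|e_+\|^2+\|e_-\|^2,\qquad\|Me\|^2+\|M^-e\|^2=\|e\|^2.
\end{align*}
The triangle inequality in $\R^2$ gives
\begin{align*}
\|h-h_3\|\le\big(\sqrt{1+1/\nu}+3832\sqrt2\,\zeta\big)\|e\|\le(1+\eta)\|e\|.
\end{align*}
Neither $h_2$ nor $h_3$ depends on $g_*$, so we may take the infimum over $g_*$.
\end{proof}

\begin{bem}
If Theorem \ref{thm_opt} applies with $W=C^TC$, no semidefinite program is needed
and the constants are small. The operator $f\mapsto\int_0^\bT gf$ has rank at
most $r$ for $g\in\cE_r$, so $(\epsilon_r^*)^2\ge\sum_{i>r}\sigma_i^2$. For
$r\le k<n$, the ROM of order at most $k$ from \eqref{optbound} therefore satisfies
\begin{align*}
\epsilon^2\le r\sigma_{k+1}^2+\sum_{i>r}\sigma_i^2\le\frac{k+1}{k+1-r}\,(\epsilon_r^*)^2.
\end{align*}
\end{bem}

\section{Practical Considerations}
Although \eqref{pair} is nonlinear in $A_r$, it is an eigenvalue problem and
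involves no local minima. By the proof of Theorem \ref{thm_key}, the poles of the
ROM are the zeros in the left half-plane of the determinant of
\begin{align*}
\Phi(z)=I_m+\int_0^\bT\e^{zs}B^TZ\e^{As}B\,ds,
\end{align*}
and \eqref{pair} says that $(B_r^T,A_r^T)$ is an invariant pair of $\Phi$. Its
order $k$ is known beforehand, and contour integral methods \cite{Bey} are
available for such problems. There is also an iteration with a guaranteed
starting point. Let $\cK_0$ be spanned by the eigenfunctions of $\cR^*W\cR$ with
eigenvalues above $1$. This subspace is negative definite, so it meets $\cK_s$
only in $0$. Hence the subspaces $U(j\bT)\cK_0$, which are obtained by
integrating \eqref{delay}, converge geometrically to $\cK$.

The bounds in Theorem \ref{thm_opt} only involve the eigenvalues of $P_\bT W$.
Unlike with \eqref{RKbound}, the order needed for a tolerance $\gamma$ can thus
be read off before any ROM is computed. For a finite element model
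$E\dot x=Ax+Bu$ with $E=E^T>0$ and $A+A^T\le0$, we apply the theorem to
$(E^{-1}A,E^{-1}B,E^{1/2})$ with $W=E$. The resulting state approximation is
optimal in the norm $(x^TEx)^{1/2}$. The rail model used in \cite{RK} has this
structure, with $\alpha>0$. For a Hurwitz matrix $A$ and an arbitrary $C$, an
admissible weight with $\alpha=0$ is
\begin{align*}
W=\tfrac1{2\omega}(A-\omega I)^TQ_\infty(A-\omega I)
=C^TC+\tfrac1{2\omega}(A+\omega I)^TQ_\infty(A+\omega I),\qquad\omega>0.
\end{align*}

Theorem \ref{thm_h2} is at present of theoretical interest. Its constants are
large, and its ROM may be unstable, as may the models it competes with. All our
statements assume that the subproblems are solved exactly. We have not analyzed
rounding errors, low-rank Gramians or bit complexity, and we report no numerical
experiments.

\section{Examples}\label{sec_ex}
The first example shows that \eqref{headline} fails for general stable systems,
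even up to a constant factor. Let
\begin{align*}
A=\begin{bmatrix}-1&1/\delta\\0&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\\delta\end{bmatrix},\quad C=I,\qquad\text{so that}\quad
h(t)=\begin{bmatrix}t\e^{-t}\\\delta\e^{-t}\end{bmatrix}.
\end{align*}
Then $\lambda_2(P_\bT)\le\delta^2$. For every ROM of order $1$, however, $\mu$ is
at least the distance in $L^2_\bT$ from $t\e^{-t}$ to $\cE_1$. This distance is
positive by Lemma \ref{lem_closed} and does not depend on $\delta$.

The second example concerns the bound for $\epsilon^2$ in \eqref{optbound}, which
equals $(r+1)\sigma_{r+1}^2$ if $n=r+1$.

\begin{thm}
For all $r\ge1$ and $0<\eta<1$, there are a system with $n=r+1$, $m=1$, $W=C=I$
and $A+A^T\le0$, and a horizon $\bT$, such that every ROM of order at most $r$
has $\epsilon^2\ge(1-\eta)(r+1)\sigma_{r+1}^2$.
\end{thm}
\begin{proof}
Let $e_0,\dots,e_r$ be the unit vectors and $0<\rho<1$. Define a contraction by
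\begin{align*}
A_de_i=e_{i+1}\ \ (i<r-1),\qquad A_de_{r-1}=\rho e_r,\qquad A_de_r=e_0.
\end{align*}
Since $A_d^{r+1}=\rho I$, the matrix $A=(A_d-I)(A_d+I)^{-1}$ is Hurwitz, and
$A+A^T\le0$. Put $B=(I-A)e_0/\sqrt2$. We identify $L^2(0,\infty)$ with the Hardy
space $H^2$ of the disc by mapping the Laguerre function with Laplace transform
$\sqrt2(1-s)^j/(1+s)^{j+1}$ to $z^j$. Then $h$ becomes $\sum_jA_d^je_0z^j$. Hence
$P_\infty=\diag(1,\dots,1,\rho^2)/(1-\rho^2)$, and
$\sigma_{r+1}^2\le\rho^2/(1-\rho^2)$ for every horizon.

The entries of a stable $g\in\cE_r$ become rational functions orthogonal to
$\theta H^2$, where $\theta=\sum_j\theta_jz^j$ is a real Blaschke product of
degree at most $r$. Put $w=\theta(A_d)e_0$. The functions $z^j\theta$ are
orthonormal, $A_d^j$ maps the unit vectors to orthogonal vectors, and
$\|A_d^je_r\|_2=1$ for $j\le r$. So Bessel's inequality gives
\begin{align*}
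\|h-g\|^2_{[0,\infty)}\ge\sum_{j=0}^r\|A_d^jw\|_2^2\ge\sum_{i<r}w_i^2+(r+1)w_r^2.
\end{align*}
As $\rho\to0$, we have $w_i=\theta_i+O(\rho)$ for $i<r$ and
$w_r=\rho(\theta_r+O(\rho))$, uniformly in $\theta$. If the left side is at most
$(r+1)\rho^2$, then $\theta_i=O(\rho)$ for $i<r$. From $\sum_j\theta_j^2=1$ and
$\sum_jj\theta_j^2=\deg\theta\le r$ we get
$\sum_{j>r}\theta_j^2\le\sum_{j<r}(r-j)\theta_j^2$, and thus
$\theta_r^2=1-O(\rho^2)$. In every case,
$\|h-g\|_{[0,\infty)}^2\ge(r+1)\rho^2(1-O(\rho))$. Fix $\rho$ so small that this
exceeds $\beta:=(1-\eta)(r+1)\rho^2/(1-\rho^2)$.

Suppose that there were ROMs with $\epsilon^2\le\beta$ for a sequence
$\bT\to\infty$. A subsequence of their errors, extended by zero, converges weakly
in $L^2(0,\infty)$ to a function $h-g$ of squared norm at most $\beta$. Lemma
\ref{lem_closed}, applied on each bounded interval, shows that $g\in\cE_r$. Being
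square integrable, $g$ is stable, which is a contradiction.
\end{proof}

\section{Conclusion}
For the state of a dissipative system, we have determined the smallest peak error
that $r$ states allow on a finite interval. It is the square root of the first
neglected eigenvalue of the time-limited reachability Gramian, and it is attained
by a linear, time-invariant ROM without poles in the open right half-plane. The
same construction gives a priori bounds for general outputs of stable systems.
Combined with semidefinite programming, it comes within any factor $1+\eta$ of
the globally optimal time-limited $\mathcal H_2$ error of an arbitrary system, at
the cost of multiplying the order by a number that depends only on $\eta$. How
far this number can be lowered is not settled here.

\end{document}
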